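# Optimal rates for exponential-family embeddings with a growing latent dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential-family embeddings describe each cell and each gene in a single-cell dataset by a latent vector. The consistency theorem of Lin, Lei and Roeder (2021) converts an error bound for the matrix of natural parameters into an error bound for these vectors, at the cost of a high power of the latent dimension. In this article, we find the optimal form of that theorem. Under the same assumptions, we prove upper and lower bounds that agree up to constants, logarithmic factors included. When the $\ell$th latent eigenvalue is of order $\ell^{-2}$ and its gap is at least of order $\ell^{-3}$, the sampling error falls from $k^{14}/m$ to $k^3\log(ek)/m$, where $k$ is the latent dimension and $m$ is the smaller side of the data matrix. After shrinking the singular values, no restriction on $k$ is needed.

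We also show that using the data a second time improves on any conversion of this kind. A convex estimator followed by one entrywise correction attains the minimax rate over a polynomial range of $k$, without initialization conditions or sample splitting.

Keywords: *eigengaps, latent space models, matrix perturbation, minimax rates, random dot product model*

## 1 Introduction

Many analyses of single-cell RNA-sequencing data begin by replacing an $n\times p$ expression matrix with a few coordinates per cell. The exponential-family SVD (eSVD) of Lin, Lei and Roeder (2021) does so in two stages. It estimates a matrix of natural parameters $\Theta=XY^\top$ of rank at most $k$, and then reads off the cell vectors $X$ and gene vectors $Y$ from the SVD of the estimate $\widehat\Theta$. Their main theorem (Proposition 5.2 in the September 2020 version) concerns the second stage. Suppose the latent eigenvalues decay like $\ell^{-\alpha}$, their gaps are at least of order $\ell^{-\beta}$, and $\|\widehat\Theta-\Theta\|_F\le\epsilon$. With $m=\min\{n,p\}$ and $k=o(m)$, the theorem states that, up to the signs of the columns,

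$$\frac1n\|\widehat X-X\|_F^2=O_P\Big(\frac{k^{4\beta-\alpha+4}}{m}+\frac{k^{2\beta-\alpha+2}\max(\epsilon^2,\epsilon)}{np}\Big).\tag{1.1}$$

For $\alpha=2$ and $\beta=3$, this is informative only if $k=o(m^{1/14})$. It is natural to ask how much of this restriction is real.

We answer this question exactly. A two-dimensional calculation in Section 2 suggests the correct exponents. We describe the model and earlier work in Section 3, and the estimators in Section 4. In Section 5, we show that the same embedding, under the same assumptions, has error of order at most

$$\frac{k^{2\beta-2\alpha+1}\log(ek)}{m}+\frac{k^{2\beta-\alpha}\epsilon^2}{np}.\tag{1.2}$$

Shrinkage caps each term at a level that does not depend on $k$, and no procedure based on $\widehat\Theta$ can improve on the capped rate. We then give an estimator that also uses the residuals, and prove that it is minimax optimal among all estimators based on the data when $k$ is at most a specified power of $m$. Section 6 describes what remains open, and the proofs are in the appendix.

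## 2 Preliminary analysis

The following calculation is only a guide, and the proofs do not use it. Consider two neighboring coordinates with second moments near $\lambda=\ell^{-\alpha}$, separated by $g=\ell^{-\beta}$. An off-diagonal perturbation of size $s$ turns the principal axes by the angle $\frac12\arctan(2s/g)$. For small $s$, this adds about $\lambda s^2/g^2$ to the squared error.

The error in $\widehat\Theta$ has one budget, $\sum s^2\lesssim\epsilon^2/(np)$, shared by all pairs of coordinates. Spending it on the last pair gives the second term of (1.2).

Sampling the latent vectors perturbs every pair, with $s^2\approx\mathbb E[X_{i\ell}^2X_{i,\ell+1}^2]/m$. For sub-Gaussian vectors, this fourth moment is at most of order $\lambda\log(e\ell)$. That order is reached when the two coordinates are active only in a rare subpopulation of cells. Summing over $\ell$ gives the first term of (1.2).

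## 3 Statistical model and background

### 3.1 Statistical model and loss

Let $X_1,\dots,X_n\sim G$ and $Y_1,\dots,Y_p\sim H$ be independent vectors in $\mathbb R^k$, collected as the rows of $X$ and $Y$. Given these vectors, the observations are independent with

$$A_{ij}\sim F_{\theta_{ij}},\qquad \theta_{ij}=X_i^\top Y_j,\tag{3.1}$$

where $\{F_\theta:\theta\in\mathcal R\}$ is a known family.

**Assumption 3.1** (Valid parameters). *Almost surely, $X_i^\top Y_j\in\mathcal R$.*

We measure the error for cells and genes together,

$$\mathcal L=\min_S\Big\{\frac1n\|\widehat X-XS\|_F^2+\frac1p\|\widehat Y-YS\|_F^2\Big\},$$

where $S$ ranges over diagonal matrices with entries $\pm1$. The loss in (1.1) is $\mathcal L_X=\min_S n^{-1}\|\widehat X-XS\|_F^2\le\mathcal L$. Our upper bounds are for $\mathcal L$ and our lower bounds are for $\mathcal L_X$.

### 3.2 Relation to other work on latent factor models

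The closest results are (1.1) and its predecessor for networks in Lei (2018), which uses the same spectral conditions and recovers $o(n^{1/(2\beta+\alpha)})$ coordinates. Likelihood estimators for generalized factor models are studied by Chen, Li and Zhang (2020), Wang (2022) and Cui and Xu (2025). Huang and Gu (2026) prove that a gradient method is optimal up to logarithms over a restricted class. Their main error bound is taken after a common rotation and is stated for bounded rank and condition number, with a parameter-explicit version in their supplement. A rate of order $1/m$ for fixed $k$ is familiar from this literature, and we do not claim it as new.

Those results mainly treat the latent vectors as parameters normalized within the sample. Likewise, the lower bounds of Xie and Xu (2019) and Yan and Levin (2023) for dot product graphs allow the estimate to be realigned with the truth. In (1.1), each axis is defined by the population and has to be estimated. Our contribution is the exact cost of doing so as $k$ grows.

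### 3.3 Matrix perturbation

We use several existing ideas. Weighting a perturbation by inverse distances between eigenvalues comes from relative perturbation theory (Jirak and Wahl, 2018), and our weights are essentially those of Wahl (2019). We combine them with a resolvent reduction of the kind used by Benaych-Georges and Nadakuditi (2012). This gives an eigenvalue problem in which both sample second moment matrices enter linearly. Sharp rates for principal components are usually derived from moment bounds on standardized coordinates. Such bounds are unavailable here, and their absence changes the rate.

Our treatment of $\widehat\Theta-\Theta$ uses the residual argument of Yu, Wang and Samworth (2015). Rotating neighboring axes is a standard device for lower bounds; see Yan and Yao (2026) for a recent example in functional data analysis.

## 4 Method: shrinkage and one-step correction

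### 4.1 Embedding an estimated matrix

Let $(\widehat\sigma_\ell,\widehat u_\ell,\widehat v_\ell)$ be the ordered singular triples of $\widehat\Theta$. For a threshold $t\ge0$ and $\ell\le k$, define the $\ell$th columns of $\widehat X$ and $\widehat Y$ as

$$\Big(\frac np\Big)^{1/4}(\widehat\sigma_\ell-t)_+^{1/2}\,\widehat u_\ell\qquad\text{and}\qquad\Big(\frac pn\Big)^{1/4}(\widehat\sigma_\ell-t)_+^{1/2}\,\widehat v_\ell.\tag{4.1}$$

Columns with $\ell>m$ are zero. The choice $t=0$ is the final step of the eSVD.

### 4.2 The corrected estimator and its application to the curved Gaussian distribution

Let $T$ be a real statistic whose mean $\mu(\theta)$ under $F_\theta$ is increasing, and let $\Psi'=\mu$. Write $\bar m=\max\{n,p\}$, and let $\|\cdot\|_*$ be the nuclear norm. With $\kappa=C_\kappa\sqrt{\bar m}$, first solve the convex problem

$$\widehat\Theta=\operatorname*{argmin}_{\Theta'\in\mathcal R^{n\times p}}\ \sum_{i,j}\big[\Psi(\theta'_{ij})-T(A_{ij})\theta'_{ij}\big]+\kappa\|\Theta'\|_*.\tag{4.2}$$

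Next, correct each entry,

$$\widetilde\theta_{ij}=\widehat\theta_{ij}+\frac{T(A_{ij})-\mu(\widehat\theta_{ij})}{\mu'(\widehat\theta_{ij})}.\tag{4.3}$$

The *corrected estimator* is (4.1) applied to $\widetilde\Theta$ with $t=0$.

**Remarks about the design.** Estimators like (4.2) are analyzed by Negahban and Wainwright (2011) and Lafond (2015), and debiasing before an SVD is used in linear models by Xia (2018) and Chen et al. (2019). The correction trades a structured error for noise that is nearly independent across entries. Such noise hardly rotates the latent axes. None of the estimators requires $\alpha$ or $\beta$.

**Example with the curved Gaussian distribution.** For $F_\theta=N(1/\theta,1/(\tau\theta)^2)$ with $\theta>0$, take $T(a)=-a$. The summands in (4.2) are $A_{ij}\theta'_{ij}-\log\theta'_{ij}$, and (4.3) becomes $\widetilde\theta_{ij}=2\widehat\theta_{ij}-A_{ij}\widehat\theta_{ij}^{\,2}$.

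## 5 Statistical theory

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_{L^r}$ for the $L^r$ norm of a random variable. The constants $c$ and $C$, and those hidden by $\lesssim$ and $\asymp$, depend only on the fixed quantities in the assumptions in force and on $C_\kappa$. They never depend on $n,p,k$ or $\epsilon$. The first two assumptions are those of Lin, Lei and Roeder (2021).

**Assumption 5.1** (Sub-Gaussian latent vectors). *For every unit vector $v$ and integer $r\ge1$, both $\|v^\top X_i\|_{L^r}$ and $\|v^\top Y_j\|_{L^r}$ are at most $D\sqrt r$.*

**Assumption 5.2** (Second moments). *We have $\mathbb E[X_iX_i^\top]=\mathbb E[Y_jY_j^\top]=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. For some $1<\alpha\le\beta$ and $0<c_1\le c_2$, with $\lambda_{k+1}=0$,*

$$c_1\ell^{-\alpha}\le\lambda_\ell\le c_2\ell^{-\alpha},\qquad\lambda_\ell-\lambda_{\ell+1}\ge c_1\ell^{-\beta},\qquad \ell\le k.$$

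Summing the gaps gives $c_2(k/2)^{-\alpha}\ge\lambda_{\lceil k/2\rceil}\ge c_1k^{1-\beta}/2$. Hence if $\beta<\alpha+1$, then $k$ is bounded, and the assumption also holds with $\beta=\alpha+1$. We therefore take $\beta\ge\alpha+1$ throughout.

Put $\delta=\epsilon/\sqrt{np}$, and define

$$r_{\rm samp}=\min\Big\{\frac{k^{2\beta-2\alpha+1}\log(ek)}m,\ \Big(\frac{\log(em)}m\Big)^{\frac{\alpha-1}{2\beta-\alpha}}\Big\},\qquad r_{\rm est}=\min\Big\{k^{2\beta-\alpha}\delta^2,\ \delta^{\frac{2(\alpha-1)}{2\beta-1}}\Big\}.$$

**Proposition 5.1** (Upper bound). *Suppose Assumptions 5.1 and 5.2 hold. Let $\widehat\Theta$ be any random $n\times p$ matrix, and let $\mathcal B=\{\|\widehat\Theta-\Theta\|_F\le\epsilon\}$.*

*(a) If $k\le m$, the embedding (4.1) with $t=0$ satisfies*

$$\mathbb E[\mathcal L\,1_{\mathcal B}]\lesssim\frac{k^{2\beta-2\alpha+1}\log(ek)}m+k^{2\beta-\alpha}\delta^2.$$

*(b) If $\delta\le1$, then for all $n$, $p$ and $k$, the embedding with $t=\epsilon$ satisfies*

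$$\mathbb E[\mathcal L\,1_{\mathcal B}]\lesssim r_{\rm samp}+r_{\rm est}.$$

When $\mathbb P(\mathcal B)\to1$, Markov's inequality turns these into $O_P$ bounds. Thus part (a) improves both terms of (1.1).

Let $\mathcal P_k$ be the set of pairs $(G,H)$ satisfying Assumptions 3.1, 5.1 and 5.2. Results that involve the noise in $A$ need one more assumption.

**Assumption 5.3** (Regular family). *The set $\mathcal R$ is a compact interval, on which $\mu$ is three times continuously differentiable and $\mu'>0$. For some $C_F$ and all $\theta,\theta'\in\mathcal R$,*

$$\mathbb E_\theta\exp\big(|T-\mu(\theta)|/C_F\big)\le2,\qquad \mathrm{KL}(F_\theta,F_{\theta'})\le C_F(\theta-\theta')^2.$$

This holds for the Gaussian, Poisson, binomial, exponential and negative binomial families, on any compact interval inside the natural parameter space.

**Proposition 5.2** (Lower bounds). *Let $\mathcal R$ have nonempty interior. Suppose $c_1$ is small enough and $c_2,D$ are large enough, in terms of $\alpha,\beta,\mathcal R$ only. There are constants $c>0$ and $m_0$ such that the following hold for all $k\ge3$ and $m\ge m_0$.*

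*(a) For every estimator based on $A$ and on $\Theta$ itself, some $(G,H)\in\mathcal P_k$ has $\mathbb P(\mathcal L_X\ge c\,r_{\rm samp})\ge1/8$.*

*(b) Let $0<\delta\le1$. For every rule that maps $\widehat\Theta$ to $\widehat X$, there are $(G,H)\in\mathcal P_k$ and a random $\widehat\Theta\in\mathcal R^{n\times p}$ of rank at most $k$ such that $\|\widehat\Theta-\Theta\|_F\le\epsilon$ almost surely and $\mathbb P(\mathcal L_X\ge c\,r_{\rm est})\ge1/8$.*

*(c) Suppose Assumption 5.3 holds and $p\ge k^{2\alpha}$. For every estimator based on $A$, some $(G,H)\in\mathcal P_k$ has $\mathbb P(\mathcal L_X\ge c\,k^{\alpha+1}/p)\ge1/8$.*

**Proposition 5.3** (Minimax rate from the data). *Suppose Assumptions 3.1 and 5.1–5.3 hold, $C_\kappa$ is a large enough constant, and*

$$m\ge k^{\min\{3\alpha,2\beta\}+2}\log^4(e\bar m).\tag{5.1}$$

*Then the corrected estimator satisfies*

$$\mathbb E\mathcal L\lesssim r_{\rm samp}+\frac{k^{\alpha+1}}m.\tag{5.2}$$

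**Discussion of optimality.** Parts (a) and (b) of Proposition 5.2 show that $r_{\rm samp}+r_{\rm est}$ is the best rate obtainable from a Frobenius guarantee on $\widehat\Theta$. Parts (a) and (c), applied also with cells and genes exchanged, show that (5.2) is the minimax rate for $\mathcal L$ under (5.1). If $p\le n$, it is the minimax rate for $\mathcal L_X$ as well.

For $\alpha=2$, $\beta=3$ and the usual low-rank accuracy $\delta^2\asymp k/m$, the bounds under (5.1) are as follows.

| Result | Squared error |
|---|---|
| Earlier bound (1.1) | $k^{14}/m$ |
| Proposition 5.1, optimal given the Frobenius guarantee | $k^5/m$ |
| Proposition 5.3, optimal given the data | $k^3\log(ek)/m$ |

Since $4\beta-\alpha+4\ge3\alpha+8$, condition (5.1) eventually holds whenever the rate in (1.1) tends to zero and $\bar m$ is polynomial in $m$.

**Application to the curved Gaussian model.** Assumption 5.3 holds for the example in Section 4.2 with $\mathcal R=[1/r,r]$. For fixed $k$ and $n\asymp p$, (5.2) is of order $1/n$. Lin, Lei and Roeder (2021) obtain $(\log n/n)^{1/2}$ for alternating minimization in this setting, assuming a good initialization, entrywise control of the iterates and fresh data at each iteration. The corrected estimator needs none of these conditions.

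## 6 Discussion

In this article, we determined how accurately population-normalized latent vectors can be recovered from an estimate of the natural parameters. The answer covers every latent dimension $k\ge3$, including dimensions larger than the data matrix. We also found the minimax rate from the data under (5.1).

Two questions remain. We have not determined the minimax rate from the data when (5.1) fails, and we do not claim that its exponent is sharp. We also have not analyzed the convergence of alternating minimization. Proposition 5.1 applies to its output as soon as a Frobenius bound is available.

## A Proofs

Appendix A.1 gives a deterministic bound for one column of the embedding, and Appendix A.2 controls the random quantities in it. Appendices A.3–A.5 prove the three propositions.

We write $\sigma_\ell(\cdot)$ for the $\ell$th singular value, taken to be zero beyond the size of the matrix, and $e_\ell$ for a standard basis vector. The symmetric dilation of a matrix $N$ is $\mathcal H(N)=\begin{pmatrix}0&N\\N^\top&0\end{pmatrix}$. The loss splits over columns as $\mathcal L=\sum_\ell\mathcal L_\ell$.

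### A.1 A perturbation bound for one column

Let $\Lambda_K=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$ have positive decreasing entries. Fix $\ell\le K$, write $\lambda=\lambda_\ell$, and let $0<g\le\min\{\lambda,\min_{a\ne\ell}|\lambda_a-\lambda|\}$. Put

$$W=\operatorname{diag}(w_1,\dots,w_K),\qquad w_a=(|\lambda_a-\lambda|+g)^{-1}.$$

For $P\in\mathbb R^{n\times K}$, $Q\in\mathbb R^{p\times K}$ and $N\in\mathbb R^{n\times p}$, define

$$\begin{aligned}
\eta_1&=\max\big\{\|W^{1/2}(P^\top P-\Lambda_K)W^{1/2}\|,\ \|W^{1/2}(Q^\top Q-\Lambda_K)W^{1/2}\|\big\},\\
\eta_2(N)&=\lambda^{-1}\|W^{1/2}P^\top NQW^{1/2}\|,\\
\eta_3(N)&=\lambda^{-2}\max\big\{\|NQW^{1/2}\|^2,\ \|N^\top PW^{1/2}\|^2\big\}.
\end{aligned}$$

Since $w_a\lambda_a\le\lambda/g$, we have

$$\max\{\|PW^{1/2}\|^2,\|QW^{1/2}\|^2\}\le2\lambda/g\qquad\text{if }\eta_1\le1.\tag{A.1}$$

**Lemma A.1.** *Suppose $\|N\|\le\lambda/4$ and $\eta:=\eta_1+2\eta_2(N)+8\eta_3(N)\le1/8$. Let $(d,u,v)$ be the $\ell$th singular triple of $PQ^\top+N$. Then $|d-\lambda|\le g/4$, and $d$ is a simple eigenvalue of $\mathcal H(PQ^\top+N)$ at distance at least $g/4$ from the others. Moreover,*

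$$\min_{s=\pm1}\big\{\|\sqrt d\,u-sPe_\ell\|^2+\|\sqrt d\,v-sQe_\ell\|^2\big\}\lesssim\lambda\eta^2+\frac{\|NQe_\ell\|^2+\|N^\top Pe_\ell\|^2}{\lambda^2}.$$

*Proof.* **Step 1:** (Reduction to $2K$ dimensions). Let $Z=\operatorname{diag}(P,Q)$, $\bar W=\operatorname{diag}(W,W)$, $\bar\Lambda=\operatorname{diag}(\Lambda_K,\Lambda_K)$, $\mathcal J=\mathcal H(I_K)$ and $\mathcal N=\mathcal H(N)$. Then $\mathcal H(PQ^\top+N)=Z\mathcal JZ^\top+\mathcal N$.

Suppose this matrix has an eigenvector $x$ with eigenvalue $t$, where $|t-\lambda|\le g/2$. Since $t\ge\lambda/2$, the matrix $R=(I-\mathcal N/t)^{-1}$ exists and $\|R\|\le2$. Set $y=\bar W^{-1/2}\mathcal JZ^\top x/t$. The eigenvalue equation gives $x=RZ\bar W^{1/2}y$, so $y\ne0$. Multiplying this identity by $\bar W^{1/2}Z^\top$ gives

$$(\mathcal K+\mathcal F)y=0,\qquad\mathcal K=\bar W^{1/2}(\bar\Lambda-t\mathcal J)\bar W^{1/2},\qquad\mathcal F=\bar W^{1/2}(Z^\top RZ-\bar\Lambda)\bar W^{1/2}.\tag{A.2}$$

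The identity $R=I+\mathcal N/t+\mathcal NR\mathcal N/t^2$ shows that $\|\mathcal F\|\le\eta$.

The matrix $\mathcal K$ has orthonormal eigenvectors $(e_a,\pm e_a)/\sqrt2$, with eigenvalues $w_a(\lambda_a\mp t)$. For $f=(e_\ell,e_\ell)/\sqrt2$, the eigenvalue is $(\lambda-t)/g$. All the others have modulus at least $1/4$, because $\lambda+t\ge g$ and, for $a\ne\ell$,

$$\lambda_a+t\ge|\lambda_a-t|\ge|\lambda_a-\lambda|/2\ge1/(4w_a).$$

Therefore (A.2) is impossible when $g/4\le|t-\lambda|\le g/2$.

**Step 2:** (Locating the singular value). For $s\in[0,1]$, consider

$$P_s=\begin{pmatrix}\sqrt s\,P\\\sqrt{1-s}\,\Lambda_K^{1/2}\end{pmatrix},\qquad Q_s=\begin{pmatrix}\sqrt s\,Q\\\sqrt{1-s}\,\Lambda_K^{1/2}\end{pmatrix},\qquad N'=\operatorname{diag}(N,0).$$

For this triple, $\eta$ is replaced by $s\eta$. By Step 1, $P_sQ_s^\top+N'$ never has a singular value $t$ with $g/4\le|t-\lambda|\le g/2$.

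At $s=0$, the matrix is $\operatorname{diag}(N,\Lambda_K)$. Its $\ell$th singular value is $\lambda$, and all others are more than $g/2$ from $\lambda$. By continuity, at $s=1$ we have $|d-\lambda|<g/4$, and all others are still more than $g/2$ from $\lambda$. This proves the claims about $d$.

**Step 3:** (Locating the singular vectors). Take $t=d$ and write $y=\gamma f+h$ with $h\perp f$. By (A.2),

$$\|h\|/4\le\|\mathcal Kh\|\le\eta(|\gamma|+\|h\|),$$

so $\|h\|\le8\eta|\gamma|$ and $\gamma\neq0$. Scale $x$ so that $\gamma=\sqrt g$. Then $\bar W^{1/2}y=f+\bar W^{1/2}h$, and $R-I=R\mathcal N/d$ together with (A.1) gives

$$\|x-Zf\|\le4\|\mathcal NZf\|/\lambda+23\eta\sqrt\lambda.$$

The component of (A.2) along $f$ gives $|d-\lambda|\le2\eta g$. Also $|\|Zf\|^2-\lambda|\le\eta g$, and hence $|\sqrt d-\|Zf\||\lesssim\eta\sqrt\lambda$. Rescaling $x$ to have length $\sqrt d$ therefore moves it by at most $\|x-Zf\|+C\eta\sqrt\lambda$. The rescaled vector is $\pm\sqrt{d/2}\,(u,v)$, while $Zf=(Pe_\ell,Qe_\ell)/\sqrt2$. $\square$

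### A.2 The effect of sampling the latent vectors

Let $M=\Theta/\sqrt{np}$, and let $M_{\ge b}$ be the same matrix formed from the latent coordinates $b,\dots,k$ only. Fix an integer $C_0$ with $c_2C_0^{-\alpha}\le c_1/16$. For each $\ell\le k$, we use the notation of Appendix A.1 with

$$K=\min\{k,C_0\ell\},\qquad g=g_\ell=c_1\ell^{-\beta}.$$

Let $P,Q$ be the first $K$ columns of $X/\sqrt n$ and $Y/\sqrt p$, and let $P_+,Q_+$ be the remaining columns. Then $M=PQ^\top+N_\ell$, where $N_\ell=P_+Q_+^\top$ is zero if $K=k$. Define

$$\begin{aligned}
\zeta_\ell&=\min\big\{1,\ \eta_1^2+\eta_2(N_\ell)+\eta_3(N_\ell)+1\{\|N_\ell\|>\lambda_\ell/8\}\big\},\\
U_\ell&=\sigma_\ell(M)+\|Pe_\ell\|^2+\|Qe_\ell\|^2,\\
q_\ell&=\ell^{2\beta-\alpha}\log(e\ell)/m.
\end{aligned}$$

**Lemma A.2.** *Under Assumptions 5.1 and 5.2, for all $\ell,J\le k$,*

$$\mathbb E\zeta_\ell\lesssim q_\ell,\qquad\mathbb E(U_\ell-6\lambda_\ell)_+\lesssim\lambda_\ell q_\ell,\qquad\mathbb E\sum_{a>J}U_a\le3\sum_{a>J}\lambda_a.$$

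*Proof.* Write $\lambda=\lambda_\ell$, $q=q_\ell$ and $L=\log(e\ell)$. We use repeatedly that

$$q\asymp\frac{\lambda L}{mg^2},\qquad\frac\lambda g\ge\ell,\qquad\lambda_{K+1}\le\frac\lambda{16},\qquad q\ge\frac{\ell^{\alpha+2}L}m.$$

Let $x\sim G$ and $y\sim H$ be independent of each other and of the sample. Each bound for $x$ below also holds for $y$.

**Step 1:** (Moments). Consecutive gaps among the first $K$ eigenvalues are at least $gC_0^{-\beta}$. Also $w_a\lambda_a\le1+\lambda w_a$ and $K\lesssim\lambda/g$. Hence

$$w_a\lesssim\frac1{g(1+|a-\ell|)},\qquad w_a\lambda_a\lesssim\frac\lambda{g(1+|a-\ell|)}.\tag{A.3}$$

By Lemma B.1, $\phi=\sum_{a\le K}w_ax_a^2$ satisfies $\|\phi\|_{L^r}\lesssim(L+r)/g$.

If a unit vector $u$ is supported on the first $a$ coordinates, then $\psi=(u^\top x)^2$ has $\mathbb E\psi=u^\top\Lambda u\ge\lambda_a$ and $\|\psi\|_{L^2}\lesssim1$. Thus Lemma B.2 applies to $\psi$ with $v=\mathbb E\psi$ and $r\asymp\log(ea)$. It gives

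$$\mathbb E[\phi^s(u^\top x)^2]\lesssim(L/g)^s\,u^\top\Lambda u\qquad(s\in\{1,3\},\ \operatorname{supp}u\subseteq\{1,\dots,K\}),\tag{A.4}$$

$$\mathbb E[\phi x_a^2]\lesssim\lambda_a\log(ea)/g\quad(a>K),\qquad\mathbb Ex_a^4\lesssim\lambda_a\log(ea)\quad(a\le k).\tag{A.5}$$

**Step 2:** (The leading coordinates). Let $\xi=W^{1/2}(x_1,\dots,x_K)^\top$, so that $\|\xi\|^2=\phi$. The matrix $W^{1/2}(P^\top P-\Lambda_K)W^{1/2}$ is the average $\bar Z$ of $n$ independent copies $Z_i$ of $\xi\xi^\top-\mathbb E\xi\xi^\top$. Expanding the fourth power and using $\operatorname{tr}(Z_1Z_2Z_1Z_2)\le\operatorname{tr}(Z_1^2Z_2^2)$ gives

$$\mathbb E\operatorname{tr}\bar Z^4\le3n^{-2}\operatorname{tr}\big[(\mathbb EZ_1^2)^2\big]+16n^{-3}\mathbb E\phi^4.$$

By (A.4), $\mathbb EZ_1^2\preceq\mathbb E[\phi\,\xi\xi^\top]\preceq C(L/g)W\Lambda_K$ and $\mathbb E\phi^4\lesssim(L/g)^3\sum_aw_a\lambda_a$. With (A.3), this yields

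$$\mathbb E\eta_1^4\lesssim\frac{\lambda^2L^2}{m^2g^4}+\frac{\lambda L^4}{m^3g^4}\lesssim q^2+q^3.$$

Therefore $\mathbb E\min\{1,\eta_1^2\}\lesssim q$, the case $q>1$ being trivial.

**Step 3:** (Interaction with the remaining coordinates). Since $\Lambda$ is diagonal, $P_+^\top PW^{1/2}$ is an average of independent centered matrices. By (A.5),

$$\mathbb E\|P_+^\top PW^{1/2}\|_F^2=\frac1n\sum_{a>K}\mathbb E[\phi x_a^2]\lesssim\frac{\ell\lambda L}{mg}\lesssim\lambda q.$$

The same holds for $Q$, so $\mathbb E\eta_2(N_\ell)\lesssim q$ by Cauchy–Schwarz. Independence of $X$ and $Y$ gives

$$\mathbb E\|N_\ell QW^{1/2}\|_F^2\le\lambda_{K+1}\mathbb E\|Q_+^\top QW^{1/2}\|_F^2\lesssim\lambda^2q.$$

By symmetry, $\mathbb E\eta_3(N_\ell)\lesssim q$.

**Step 4:** (The norm of the remaining part). For $\ell\le b\le k$, put $V_b=(\|M_{\ge b}\|^2-\lambda_b^2)_+$. We claim that

$$\mathbb EV_b^2\lesssim\lambda^4(q+q^2).\tag{A.6}$$

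Let $x',y',\Lambda'$ be restricted to the coordinates $b,\dots,k$, and let $C_X,C_Y$ be the two sample second moment matrices on these coordinates. We have $\|M_{\ge b}\|^2=\|C_Y^{1/2}C_XC_Y^{1/2}\|$ and $\|C_Y^{1/2}\Lambda'C_Y^{1/2}\|=\|\Lambda'^{1/2}C_Y\Lambda'^{1/2}\|$. Hence

$$V_b\le\|\Lambda'^{1/2}(C_Y-\Lambda')\Lambda'^{1/2}\|_F+\|C_Y^{1/2}(C_X-\Lambda')C_Y^{1/2}\|_F.$$

These two terms have second moments at most $\mathbb E(y'^\top\Lambda'y')^2/p$ and $\mathbb E(x'^\top C_Yx')^2/n$, the latter by conditioning on $Y$. Conditioning next on $x'$ gives

$$\mathbb EV_b^2\lesssim\frac{\mathbb E(y'^\top\Lambda'y')^2}p+\frac{\mathbb E(x'^\top\Lambda'x')^2}n+\frac{\mathbb E(x'^\top y')^4}{np}.$$

By (A.5), $\|x'^\top\Lambda'x'\|_{L^2}\lesssim\sum_{a\ge\ell}\lambda_a^{3/2}\log^{1/2}(ea)\lesssim\ell^{1-3\alpha/2}L^{1/2}$. The first two terms are thus $\lesssim\lambda^4\ell^{\alpha+2}L/m\le\lambda^4q$.

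For the last term, split the coordinates into blocks $I=[a,2a)\cap[b,k]$, with $a=\ell,2\ell,4\ell,\dots$. The variable $\theta_I=x_I^\top y_I$ has $\mathbb E\theta_I^2=\sum_{i\in I}\lambda_i^2\lesssim a^{1-2\alpha}$. Conditioning on $x$ shows that $\|\theta_I\|_{L^r}\lesssim r\sqrt a$ for $r\ge2$. Lemma B.2, with both variables equal to $\theta_I^2$ and $r\asymp\log(ea)$, gives $\mathbb E\theta_I^4\lesssim a^{2-2\alpha}\log^2(ea)$.

Since $\alpha>1$, summing the $L^4$ norms over blocks gives $\mathbb E(x'^\top y')^4\lesssim\ell^{2-2\alpha}L^2$. The last term is thus $\lesssim\lambda^4(\ell^{\alpha+1}L/m)^2\le\lambda^4q^2$, which proves (A.6).

**Step 5:** (Conclusion). If $\|N_\ell\|>\lambda/8$, then $V_{K+1}\ge3\lambda^2/256$. By (A.6), this has probability $\lesssim\min\{1,q+q^2\}\lesssim q$. Together with Steps 2 and 3, this proves the first claim.

The matrix $M-M_{\ge\ell}$ has rank less than $\ell$, so $\sigma_\ell(M)\le\|M_{\ge\ell}\|$. Consequently

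$$(\sigma_\ell(M)-2\lambda)_+\le\min\{V_\ell^2/\lambda^3,\ V_\ell^{1/2}\}.$$

Its expectation is $\lesssim\lambda q$, by the first bound if $q\le1$ and by the second otherwise. Also,

$$\mathbb E(\|Pe_\ell\|^2-2\lambda)_+\le\frac{\operatorname{Var}(\|Pe_\ell\|^2)}\lambda\lesssim\frac Lm\lesssim\lambda q,$$

and likewise for $Q$. This proves the second claim.

Finally, $\sum_{a>J}\sigma_a(M)\le\|M_{\ge J+1}\|_*\le\frac12\sum_{a>J}(\|Xe_a\|^2/n+\|Ye_a\|^2/p)$. Taking expectations proves the third claim. $\square$

### A.3 Proof for Proposition 5.1

We work on $\mathcal B$. Let $(d_\ell,u_\ell,v_\ell)$ and $(\widehat d_\ell,\widehat u_\ell,\widehat v_\ell)$ be the singular triples of $M$ and $\widehat M=\widehat\Theta/\sqrt{np}$. Put $z_\ell=(u_\ell,v_\ell)/\sqrt2$, define $\widehat z_\ell$ similarly, and let $d^t_\ell=(\widehat d_\ell-t/\sqrt{np})_+$.

The $\ell$th columns of $\widehat X/\sqrt n$ and $\widehat Y/\sqrt p$ stack to $(2d_\ell^t)^{1/2}\widehat z_\ell$. For $t\in\{0,\epsilon\}$, Weyl's inequality gives $|d_\ell^t-d_\ell|\le2\delta$.

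**Step 1:** (Dividing the error among columns). Define

$$\delta_\ell=\|\mathcal H(\widehat M-M)\widehat z_\ell\|+|\widehat d_\ell-d_\ell|.$$

The $\widehat z_\ell$ are orthonormal, and Mirsky's inequality gives $\sum_\ell(\widehat d_\ell-d_\ell)^2\le\delta^2$. Hence

$$\sum_{\ell\le m}\delta_\ell^2\le6\delta^2,\qquad\|(\mathcal H(M)-d_\ell I)\widehat z_\ell\|\le\delta_\ell.\tag{A.7}$$

**Step 2:** (One column). We claim that, for $\ell\le\min\{k,m\}$,

$$\mathcal L_\ell\lesssim\lambda_\ell\zeta_\ell+(U_\ell-6\lambda_\ell)_++\frac{\delta^2}{\lambda_\ell}+\frac{\lambda_\ell\delta_\ell^2}{g_\ell^2}.\tag{A.8}$$

If $\zeta_\ell$ is below a small absolute constant, Lemma A.1 applies with $N=N_\ell$. Since $e_\ell=\sqrt{g_\ell}\,W^{1/2}e_\ell$, its bound is $\lesssim\lambda_\ell\eta^2+g_\ell\eta_3(N_\ell)\lesssim\lambda_\ell\zeta_\ell$. The separation in that lemma and (A.7) give $\min_\pm\|\widehat z_\ell\pm z_\ell\|\lesssim\delta_\ell/g_\ell$. Since $d_\ell\asymp\lambda_\ell$, we also have $|(d^t_\ell)^{1/2}-d_\ell^{1/2}|\lesssim\delta/\sqrt{\lambda_\ell}$. The triangle inequality proves (A.8) in this case.

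Otherwise $\lambda_\ell\lesssim\lambda_\ell\zeta_\ell$, and (A.8) follows from

$$\mathcal L_\ell\lesssim U_\ell+\delta\lesssim\lambda_\ell+(U_\ell-6\lambda_\ell)_++\delta^2/\lambda_\ell.$$

**Step 3:** (Summation). Let $s(J)=J^{2\beta-2\alpha+1}\log(eJ)/m$, so that $\sum_{\ell\le J}\lambda_\ell q_\ell\asymp s(J)$. By Lemma A.2, (A.7), (A.8) and $\alpha+1\le2\beta-\alpha$,

$$\mathbb E\Big[1_{\mathcal B}\sum_{\ell\le J}\mathcal L_\ell\Big]\lesssim s(J)+J^{2\beta-\alpha}\delta^2,\qquad J\le\min\{k,m\}.\tag{A.9}$$

Taking $J=k$ proves (a).

For (b), put

$$J_1=\big(m/\log(em)\big)^{1/(2\beta-\alpha)},\qquad J_2=\delta^{-2/(2\beta-1)},$$

with $J_2=\infty$ if $\delta=0$. Then $s(J_1)\asymp J_1^{1-\alpha}$, and $J_2^{2\beta-\alpha}\delta^2=J_2^{1-\alpha}$ when $\delta>0$. Thus

$$r_{\rm samp}\asymp s(\min\{k,J_1\}),\qquad r_{\rm est}=\min\{k,J_2\}^{2\beta-\alpha}\delta^2.\tag{A.10}$$

For $J=\lfloor\min\{k,J_1,J_2\}\rfloor$, the right side of (A.9) is $\lesssim r_{\rm samp}+r_{\rm est}$.

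Since $t=\epsilon$, we have $d_\ell^t\le d_\ell$, so $\mathcal L_\ell\le4U_\ell$ for every $\ell$. By Lemma A.2, the remaining columns contribute $\lesssim J^{1-\alpha}1\{J<k\}$. If $J<k$, then $J$ is the integer part of $J_1$ or of $J_2$, and this quantity is of order $r_{\rm samp}$ or $r_{\rm est}$ respectively. $\square$

### A.4 Proof for Proposition 5.2

We use two elementary facts, which form a version of Assouad's method.

- If two laws $\mathbb P_\pm$ are within $1/4$ in total variation and $\mathbb P_+(\mathcal E_+\cup\mathcal E_-)\ge3/4$, then $\mathbb P_+(\mathcal E_+)+\mathbb P_-(\mathcal E_-)\ge1/2$.
- If events $\mathcal E_b$ each have probability at least $1/4$ and $a_b\ge0$, then $\sum_ba_b1_{\mathcal E_b}\ge\frac18\sum_ba_b$ with probability at least $1/8$. This holds because the sum is at most $\sum_ba_b$ and has mean at least a quarter of that.

**Step 1:** (A common spectrum). Fix a nonzero interior point $\theta_0$ of $\mathcal R$, and a small constant $\nu>0$ depending only on $\alpha,\beta,\mathcal R$. For $b\ge1$, let

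$$\nu_b=\nu b^{-\alpha},\qquad\gamma_b=b^{\alpha-\beta}/8,\qquad\Sigma_b=\operatorname{diag}(1+\gamma_b,1-\gamma_b).$$

We use the first $k$ terms of the sequence

$$\lambda_1=|\theta_0|,\qquad\lambda_{2b}=\nu_b\sqrt{1+\gamma_b},\qquad\lambda_{2b+1}=\nu_b\sqrt{1-\gamma_b}.$$

Since $\gamma_b\le1/(8b)$ and $\nu_b-\nu_{b+1}\ge\nu_b/(2b)$,

$$\nu_b\gamma_b\le\lambda_{2b}-\lambda_{2b+1}\le2\nu_b\gamma_b,\qquad\lambda_{2b+1}-\lambda_{2b+2}\ge\nu_b/(4b).$$

The inequalities in Assumption 5.2 therefore hold for small $c_1$ and large $c_2$.

In all constructions, $X_{i1}=|\theta_0|^{1/2}$ and $Y_{j1}=\theta_0|\theta_0|^{-1/2}$. Block $b$ consists of the coordinates $2b$ and $2b+1$, for $b\le k_0=\lfloor(k-1)/2\rfloor$. In (a) and (b), if $k$ is even, the last coordinate of each vector is an independent random sign times $\sqrt{\lambda_k}$. Let $O(\varphi)$ be the planar rotation by $\varphi$.

**Step 2:** (Construction for (a)). Let $k_1$ be the largest $b\le k_0$ with $q_b\le\nu/120$. For $m\ge m_0$, it exists and $k_1\asymp\min\{k,J_1\}$. Put $\varphi_b=\sqrt{q_b}$ for $b\le k_1$, and $\varphi_b=0$ otherwise. For $\omega\in\{\pm1\}^{k_0}$, define two kinds of raw vectors.

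- A *flat* vector has blocks $\sqrt{\nu_b}(\pm1,\pm1)$, with independent random signs.
- A *sparse* vector has at most one nonzero block. Block $b$ is chosen with probability $\pi_b=2\nu_b/\log(eb)$, and then equals $\sqrt{\log(eb)}\,(\cos\psi,\sin\psi)$. The angle $\psi$ has density $\{1+2\gamma_b\cos2(\psi-\omega_b\varphi_b)\}/(2\pi)$ on $[0,2\pi)$.

For small $\nu$, we have $\sum_b\pi_b\le1$. All blocks are centered and distinct blocks are uncorrelated. With $O_b=O(\omega_b\varphi_b)$, block $b$ has second moment $\nu_bI_2$ in a flat vector and $\nu_bO_b\Sigma_bO_b^\top$ in a sparse vector.

Use sparse vectors on a side of the matrix with sample size $m$, and flat vectors on the other. Obtain the latent vectors by multiplying sparse blocks by $\Sigma_b^{-1/4}O_b^\top$ and flat blocks by $\Sigma_b^{1/4}O_b^\top$. This preserves inner products and makes both second moment matrices equal to $\Lambda$.

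Moreover, $|\theta_{ij}-\theta_0|\le\sqrt{2\nu}+2\nu$, so Assumption 3.1 holds. The flat latent vectors have bounded norm. A sparse latent vector $x$ has $\|x\|^2\le C+2\log(eb)$ when block $b$ is chosen, so $\mathbb E\exp\{(\alpha-1)\|x\|^2/4\}\le C$. Thus Assumption 5.1 holds for large $D$.

**Step 3:** (Proof of (a)). Changing $\omega_b$ affects only the sparse raw sample. The angle density is at least $3/(8\pi)$ and changes by at most $4\gamma_b\varphi_b/\pi$. Bounding the Kullback–Leibler divergence of each vector by its $\chi^2$ divergence, the divergence between the two samples is at most

$$\tfrac{256}3\,m\pi_b\gamma_b^2\varphi_b^2\le8\nu/3.$$

For small $\nu$, Pinsker's inequality bounds the total variation by $1/4$. The raw vectors determine $\Theta$ and the conditional law of $A$ without reference to $\omega$. Hence the same bound holds for the joint law of the raw vectors, $\Theta$ and $A$.

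Fix $b\le k_1$, and let $\xi,\xi'\in\mathbb R^n$ be the two columns of block $b$ in the raw cell matrix. With probability at least $3/4$, both have squared norm at least $n\nu_b/2$. This is automatic for flat vectors. For sparse vectors, $\|\xi\|^2/n$ has mean at least $7\nu_b/8$ and variance at most $2\nu_b\log(eb)/n$. By Chebyshev's inequality, each column then fails with probability at most $15q_b/\nu\le1/8$.

According to the sign of $\omega_b$, column $2b$ of $X$ is

$$x^\pm=a_b(\xi\cos\varphi_b\pm\xi'\sin\varphi_b),$$

where $a_b\asymp1$ does not depend on $\omega$. Consider the pseudometric $\operatorname{dist}(u,v)=n^{-1/2}\min_\pm\|u\pm v\|$. On the event just described, $\operatorname{dist}(x^+,x^-)\ge2s_b$, where $s_b^2=c\nu_bq_b$.

Draw $\omega$ uniformly. By the first fact above, each event $\{\operatorname{dist}(\widehat Xe_{2b},Xe_{2b})\ge s_b\}$ has probability at least $1/4$. By the second fact and (A.10), with probability at least $1/8$,

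$$\mathcal L_X\ge\tfrac18\sum_{b\le k_1}s_b^2\gtrsim r_{\rm samp}.$$

The same is then true for some fixed $\omega$.

**Step 4:** (Proof of (b)). Put $k_2=\min\{k_0,\lfloor J_2\rfloor\}$. Let $\varphi_b^2=\delta^2b^{2\beta}/(2k_2)\le1/2$ for $b\le k_2$, and $\varphi_b=0$ otherwise. Draw flat raw vectors on both sides, and multiply each block by $\Sigma_b^{1/4}O(\pm\varphi_b)^\top$, using one common sign. This couples two models in $\mathcal P_k$, with latent matrices $X^\pm,Y^\pm$ and parameters $\Theta^\pm$.

The two matrices $O(\pm\varphi_b)\nu_b\Sigma_b^{1/2}O(\pm\varphi_b)^\top$ differ only off the diagonal, by $(\lambda_{2b}-\lambda_{2b+1})\sin2\varphi_b$. Hence

$$\frac{\mathbb E\|\Theta^+-\Theta^-\|_F^2}{np}=2\sum_b(\lambda_{2b}-\lambda_{2b+1})^2\sin^22\varphi_b\le\frac{\delta^2}4.$$

Thus $\|\Theta^+-\Theta^-\|_F\le\epsilon$ with probability at least $3/4$. On this event, supply $\widehat\Theta=\Theta^+$ in both models. Otherwise, supply the true matrix.

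For every realization,

$$\min_S\frac1n\|X^+-X^-S\|_F^2\ge4\sum_{b\le k_2}\lambda_{2b}\sin^2\varphi_b\gtrsim k_2^{2\beta-\alpha}\delta^2\asymp r_{\rm est}.$$

When the supplied matrices coincide, the rule has loss $\gtrsim r_{\rm est}$ in at least one model. In one of the two models, this therefore has probability at least $3/8$.

**Step 5:** (Proof of (c)). For $2\le\ell\le k$, let $t_\ell=c\ell^\alpha/\sqrt p\le c$ for a small $c$, and set

$$X_{i\ell}=s_{i\ell}\sqrt{\lambda_\ell(1+\omega_{i\ell}t_\ell)},\qquad Y_{j\ell}=s'_{j\ell}\sqrt{\lambda_\ell},$$

where all $s_{i\ell},s'_{j\ell},\omega_{i\ell}$ are independent random signs. The vectors are bounded, their second moments equal $\Lambda$, and $|\theta_{ij}-\theta_0|\le2\sum_{\ell\ge2}\lambda_\ell$. So this model lies in $\mathcal P_k$ for small $\nu$.

Condition on every sign except $\omega_{i\ell}$. Flipping that sign changes $p$ parameters, each by at most $2\lambda_\ell t_\ell$. The divergence between the two laws of $A$ is at most $4C_Fp\lambda_\ell^2t_\ell^2\le1/8$, so their total variation is at most $1/4$. The two values of $|X_{i\ell}|$ differ by at least $\sqrt{\lambda_\ell}\,t_\ell$. The two facts above now show that, with probability at least $1/8$,

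$$\mathcal L_X\ge\frac1n\sum_{i,\ell}\big(|\widehat X_{i\ell}|-|X_{i\ell}|\big)^2\gtrsim\sum_{\ell=2}^k\lambda_\ell t_\ell^2\asymp\frac{k^{\alpha+1}}p.\qquad\square$$

### A.5 Proof for Proposition 5.3

In this proof, $L=\log(e\bar m)$, $h=1/\mu'$, and $\circ$ is the entrywise product. With functions applied entrywise, define

$$E=T(A)-\mu(\Theta),\qquad\Xi=E\circ h(\Theta),\qquad\Xi'=E\circ h'(\Theta),\qquad\Gamma=\widehat\Theta-\Theta.$$

Given $X$ and $Y$, each of the first three matrices has independent, centered, uniformly sub-exponential entries.

**Step 1:** (A likely event). Let $\mathcal A$ be the event on which:

- $\|E\|$, $\|\Xi\|$ and $\|\Xi'\|$ are at most $C_1\sqrt{\bar m}$, and $\max_{ij}|E_{ij}|\le CL$;
- for each $\ell\le k$, every row of $\sqrt n\,PW^{1/2}$ and $\sqrt p\,QW^{1/2}$ has squared norm at most $CL/g_\ell$, where $P,Q,W$ depend on $\ell$ as in Appendix A.2.

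Lemmas B.1 and B.3, (A.3) and a union bound give $\mathbb P(\mathcal A^c)\lesssim\bar m^{-4}$ for suitable constants. We require $C_\kappa\ge2C_1$.

**Step 2:** (The convex estimator). Project $\Gamma$ on both sides onto the orthogonal complements of the singular spaces of $\Theta$, and call the result $\Gamma_2$. Then $\Gamma_1=\Gamma-\Gamma_2$ has rank at most $2k$, and

$$\|\widehat\Theta\|_*\ge\|\Theta\|_*+\|\Gamma_2\|_*-\|\Gamma_1\|_*\ge\|\Theta\|_*+\|\Gamma\|_*-2\sqrt{2k}\,\|\Gamma\|_F.$$

On $\mathcal A$, strong convexity of $\Psi$ and optimality in (4.2) give

$$c\|\Gamma\|_F^2\le\langle E,\Gamma\rangle+\kappa(\|\Theta\|_*-\|\widehat\Theta\|_*)\le2\sqrt{2k}\,\kappa\|\Gamma\|_F-\tfrac\kappa2\|\Gamma\|_*.$$

Consequently,

$$\|\Gamma\|_F^2\le Ck\bar m,\qquad\|\Gamma\|_*\le Ck\sqrt{\bar m},\qquad\max_{ij}|\Gamma_{ij}|\le C.\tag{A.11}$$

**Step 3:** (The remainder after correction). Write $\widetilde\Theta=\Theta+\Xi+B$. Taylor expansion of $\mu$ and $h$ in (4.3) gives

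$$|B_{ij}-\Xi'_{ij}\Gamma_{ij}|\lesssim(1+|E_{ij}|)\Gamma_{ij}^2,\qquad|B_{ij}|\lesssim(1+|E_{ij}|)|\Gamma_{ij}|.$$

For any vectors $a,b$, we have $a^\top(\Xi'\circ\Gamma)b=\langle\operatorname{diag}(a)\Xi'\operatorname{diag}(b),\Gamma\rangle$. Hence, on $\mathcal A$,

$$\|B\|_F\lesssim L\sqrt{k\bar m},\qquad|a^\top Bb|\lesssim\|a\|_\infty\|b\|_\infty\big(\|\Xi'\|\|\Gamma\|_*+L\|\Gamma\|_F^2\big)\lesssim\|a\|_\infty\|b\|_\infty Lk\bar m.\tag{A.12}$$

We also need a bound without the logarithm,

$$\mathbb E\big[\|B\|_F^2\,1_{\mathcal A}\mid X,Y\big]\lesssim k\bar m.\tag{A.13}$$

For this we use symmetrization and contraction, as in Davenport et al. (2014). Let $\mathcal D$ be the set of matrices satisfying (A.11), and let $s=(s_{ij})$ have independent random signs. The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) states that applying 1-Lipschitz maps vanishing at zero to the coordinates of a bounded set multiplies the expected supremum of its absolute Rademacher sums by at most 2.

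We apply it, given $E$, to the maps $E_{ij}^2u\mapsto E_{ij}^2u^2$ on $|u|\le C$, which are $2C$-Lipschitz. Conditionally on $X$ and $Y$,

$$\begin{aligned}
\mathbb E\sup_{\Gamma\in\mathcal D}\sum E_{ij}^2\Gamma_{ij}^2&\lesssim k\bar m+\mathbb E\sup_{\Gamma\in\mathcal D}\Big|\sum s_{ij}E_{ij}^2\Gamma_{ij}^2\Big|\\
&\lesssim k\bar m+\mathbb E\sup_{\Gamma\in\mathcal D}\Big|\sum s_{ij}E_{ij}^2\Gamma_{ij}\Big|\\
&\lesssim k\bar m+k\sqrt{\bar m}\,\mathbb E\|s\circ E\circ E\|\lesssim k\bar m.
\end{aligned}$$

The last inequality is Lemma B.3. This proves (A.13).

**Step 4:** (One column). Put $\Delta=(\Xi+B)/\sqrt{np}$, so that $\widetilde\Theta/\sqrt{np}=PQ^\top+N_\ell+\Delta$. Define

$$\rho^2=\frac{kL^2}m,\qquad\chi_\ell=\frac{\rho^2}{\lambda_\ell g_\ell},\qquad\xi_\ell=\eta_2\big(\Xi/\sqrt{np}\big).$$

Conditional independence of the entries of $\Xi$, followed by (A.3), gives

$$\mathbb E\xi_\ell^2\lesssim\frac{(\sum_aw_a\lambda_a)^2}{\lambda_\ell^2np}\lesssim\frac{\log^2(e\ell)}{m^2g_\ell^2}\lesssim q_\ell^2.$$

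On $\mathcal A$, we have $\|\Delta\|\lesssim\rho\le\lambda_\ell\sqrt{\chi_\ell}$. Apply (A.12) with $a=\sqrt n\,PW^{1/2}u$ and $b=\sqrt p\,QW^{1/2}v$ for unit vectors $u,v$. This gives $\eta_2(B/\sqrt{np})\lesssim\chi_\ell$. If $\eta_1\le1$, then (A.1) also gives $\eta_3(\Delta)\lesssim\chi_\ell$.

Let $\zeta'_\ell=\zeta_\ell+\xi_\ell+\chi_\ell^2$. Both $\eta_2$ and $\eta_3^{1/2}$ are seminorms. So if $\zeta'_\ell$ is below a small constant, Lemma A.1 applies with $N=N_\ell+\Delta$, and $\eta^2\lesssim\zeta'_\ell$. Otherwise $\lambda_\ell\lesssim\lambda_\ell\zeta'_\ell$, and we use $\mathcal L_\ell\lesssim U_\ell+\|\Delta\|$ with $\sqrt{\chi_\ell}\le1+\chi_\ell^2$. In either case, on $\mathcal A$,

$$\mathcal L_\ell\lesssim\lambda_\ell\zeta'_\ell+(U_\ell-6\lambda_\ell)_++\frac{\|\Delta Ye_\ell\|^2}{p\lambda_\ell^2}+\frac{\|\Delta^\top Xe_\ell\|^2}{n\lambda_\ell^2}.\tag{A.14}$$

**Step 5:** (Summation). Take $J=\lfloor\min\{k,J_1\}\rfloor$. By (5.1),

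$$\sum_{\ell\le J}\lambda_\ell\chi_\ell^2\lesssim\frac{J^{2\beta+\alpha+1}k^2L^4}{m^2}\le\frac{\max\{J^{2\beta-2\alpha+1},J^{\alpha+1}\}}m.$$

By Lemma A.2 and (A.10), the first two terms of (A.14), summed over $\ell\le J$, therefore have expectation $\lesssim r_{\rm samp}+k^{\alpha+1}/m$.

For the third term, $\mathbb E\|\Xi Ye_\ell\|^2\lesssim np\lambda_\ell$. Thus $\Xi$ contributes $\lesssim\sum_\ell(p\lambda_\ell)^{-1}\lesssim k^{\alpha+1}/m$. The contribution of $B$ is at most a constant times

$$\frac{\|BY\Lambda^{-1}\|_F^2}{np^2}\le\frac{\|B\|_F^2}{np\lambda_k}\Big(1+\frac{\|Y^\top Y/p-\Lambda\|_F}{\lambda_k}\Big).$$

The last factor has expectation $\lesssim1+k^{\alpha+1}/\sqrt m\lesssim1$, since (5.1) implies $m\ge k^{2\alpha+2}$. By (A.13), the expected contribution on $\mathcal A$ is $\lesssim k^{\alpha+1}/m$. The fourth term is symmetric.

Condition (5.1) also gives $\rho\lesssim\lambda_k$. Hence $\mathcal L_\ell\lesssim U_\ell+\lambda_\ell$ on $\mathcal A$. By Lemma A.2, the columns $\ell>J$ contribute $\lesssim J^{1-\alpha}1\{J<k\}\lesssim r_{\rm samp}$.

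Finally, $|\widetilde\theta_{ij}|\lesssim1+|E_{ij}|$ always holds, and

$$\mathcal L\lesssim k\|\widetilde\Theta\|_F/\sqrt{np}+\|X\|_F^2/n+\|Y\|_F^2/p.$$

Thus $\|\mathcal L\|_{L^2}\lesssim k$, and Cauchy–Schwarz gives $\mathbb E[\mathcal L\,1_{\mathcal A^c}]\lesssim k/\bar m^2$. Adding the bounds proves (5.2). $\square$

## B Auxiliary results and proofs

The first result uses the Gaussian comparison of Hsu, Kakade and Zhang (2012).

**Lemma B.1.** *Let $x$ satisfy Assumption 5.1, and let $\phi=\sum_aw_ax_a^2$ with $w_a>0$. For $u\ge0$, with probability at least $1-2e^{-u}$, we have $\phi\le C(\sum_aw_a+u\max_aw_a)$. Hence $\|\phi\|_{L^r}\lesssim\sum_aw_a+r\max_aw_a$ for $r\ge1$.*

*Proof.* The moment assumption implies $\mathbb Ee^{v^\top x}\le2e^{C'\|v\|^2}$ for all $v$. Let $\gamma_a$ be independent standard Gaussian variables, and put $s=(8C'\max_aw_a)^{-1}$. Then

$$\mathbb Ee^{s\phi}=\mathbb E\exp\Big(\sum_a\sqrt{2sw_a}\,\gamma_ax_a\Big)\le2\prod_a(1-4C'sw_a)^{-1/2}\le2\exp\Big(4C's\sum_aw_a\Big).$$

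Markov's inequality gives the tail bound, and integrating it gives the moments. $\square$

**Lemma B.2.** *Let $\psi,\phi\ge0$ and $r\ge2$. If $\mathbb E\psi\le v$ and $\|\psi\|_{L^2}\le e^rv$, then $\mathbb E[\psi\phi]\le e^2v\|\phi\|_{L^r}$.*

*Proof.* Apply Hölder's inequality and the interpolation bound $\|\psi\|_{L^{r/(r-1)}}\le\|\psi\|_{L^1}^{1-2/r}\|\psi\|_{L^2}^{2/r}$. $\square$

**Lemma B.3.** *Let $Z$ be an $n\times p$ matrix with independent centered entries. If their fourth moments are uniformly bounded, then $\mathbb E\|Z\|\lesssim\sqrt{\bar m}$. If they are uniformly sub-exponential, then also $\mathbb P(\|Z\|>C\sqrt{\bar m})\lesssim\bar m^{-4}$.*

*Proof.* The first claim follows from the inequality of Latała (2005),

$$\mathbb E\|Z\|\lesssim\max_i\Big(\sum_j\mathbb EZ_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EZ_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EZ_{ij}^4\Big)^{1/4}.$$

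For the second, let $Z'$ keep only the entries of modulus at most $b=C\log(e\bar m)$. For large $C$, we have $\mathbb P(Z'\ne Z)\le\bar m^{-4}$ and $\mathbb E\|Z-Z'\|_F\lesssim1$. Hence $\mathbb E\|Z'\|\lesssim\sqrt{\bar m}$.

By Talagrand (1996), a convex 1-Lipschitz function of independent variables bounded by $b$ exceeds its mean by $u$ with probability at most $Ce^{-cu^2/b^2}$. Applying this to $\|Z'\|$ with $u=\sqrt{\bar m}$ proves the claim. $\square$
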